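\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\title{The Number of Frequencies Needed for a Benign\\ Phase Synchronization Landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many frequency channels it takes to remove the spurious local optima of phase synchronization. Consider weighted versions of the $K$-frequency objective of Gao and Zhao, with noiseless data. The least $K$ for which some choice of weights leaves the ground truth as the only local maximizer, on every graph of normalized spectral gap at least $\gamma$, is
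\[
\Theta\big(\gamma^{-1}(\log\log\gamma^{-1})^2\big)\qquad(\gamma\to0).
\]
The upper bound uses explicit nonnegative weights, and the lower bound covers all real weights. Thus a fixed number of frequencies serves all expanders of a given gap, whatever their size. For fixed $\gamma$, the landscape stays benign with high probability under sub-Gaussian noise that is independent across edges, up to level $c\sqrt d/(\log n)^{3/2}$ on $n$ vertices of minimum degree $d$. For noiseless synchronization over any compact connected Lie group, bandwidth $O(\gamma^{-1-\epsilon})$ suffices if matrix weights are allowed.
\end{abstract}

\section{Introduction}

In \emph{phase synchronization} \cite{Singer,Boumal}, an unknown vector $z\in\C_1^n$ of unit complex numbers is to be recovered, up to a common phase, from measurements of $z_i\bar z_j$ along the edges of a graph with adjacency matrix $A$. Gao and Zhao \cite{GZ} proposed to use several frequency channels
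\begin{equation}\label{eq:model}
H^{(k)}=A\circ\big[z^k(z^k)^*+\sigma\Delta^{(k)}\big],\qquad 1\le k\le K,
\end{equation}
where powers are entrywise and the $\Delta^{(k)}$ are Hermitian noise matrices. The channels need not come from new measurements. In the \emph{random corruption model}, each edge independently reports $z_i\bar z_j$ with probability $r$ and a uniform phase otherwise. The entrywise powers of this one matrix, divided by $r$, have the form \eqref{eq:model} with $\sigma=O(1/r)$.

We study the nonconvex problem
\begin{equation}\label{eq:obj}
\max_{x\in\C_1^n}\ \mathcal F_w(x)=\sum_{k=1}^K w_k\,(x^k)^*H^{(k)}x^k .
\end{equation}
The formulation in \cite{GZ} has $w_k\equiv1$. The guarantees there concern a spectral initialization, and the behavior of local refinement is left open. Equal weights in fact make the landscape worse. For $K\ge2$ and $\sigma=0$, moving one vertex to a positive side lobe of the Dirichlet kernel gives a spurious local maximizer on every graph.

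We show that with suitable weights the additional channels have the opposite effect, and we find how many are needed. Let $K_\star(\gamma)$ be the least $K$ for which some $w\in\R^K$ has this property: for $\sigma=0$, on every graph of spectral gap at least $\gamma$, each local maximizer of \eqref{eq:obj} equals $z$ up to a common phase.

\begin{itemize}
\item As $\gamma\to0$,
\begin{equation}\label{eq:main}
K_\star(\gamma)\asymp\frac{(\log\log\gamma^{-1})^2}{\gamma}
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). This holds both for weighted graphs and for simple unweighted graphs.
\item Fix $\gamma$, and let the graph be unweighted with minimum degree $d$. Let the noise be centered, sub-Gaussian and independent across edges, with $\sigma\le c_\gamma\sqrt d/(\log n)^{3/2}$. With high probability, our objective has exactly one second-order critical point up to a common phase (Theorem~\ref{thm:noise}). Gradient ascent finds it from almost every starting point.
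\item For noiseless data on any compact connected Lie group, there is a benign objective with matrix weights and bandwidth $O(\gamma^{-1-\epsilon})$ (Theorem~\ref{thm:group}).
\end{itemize}

\paragraph{Motivation}
Let $\sigma=0$ and write $x_i=z_ie^{\iota\theta_i}$. Then $\mathcal F_w=\mathrm{const}-2E$, where
\begin{equation}\label{eq:energy}
E(\theta)=\sum_{i<j}a_{ij}f(\theta_i-\theta_j),\qquad f(u)=\sum_{k=1}^Kw_k(1-\cos ku).
\end{equation}
Suppose that $f''=F_K-1$, where
\[
F_m(u)=1+2\sum_{k=1}^{m-1}\Big(1-\frac km\Big)\cos ku=\frac{\sin^2(mu/2)}{m\sin^2(u/2)}
\]
is the Fej\'er kernel. At a local minimizer, test the Hessian of $E$ on the vectors $\cos\theta$ and $\sin\theta$. Since $F_K(u)\sin^2(u/2)\le1/K$, we obtain
\[
\sum_{i<j}a_{ij}|e^{\iota\theta_i}-e^{\iota\theta_j}|^2\le\frac4K\sum_{i<j}a_{ij}.
\]
Once $K\gg1/\gamma$, most of the graph is therefore nearly synchronized. A small set of vertices may still wind around the circle. The factor $(\log\log\gamma^{-1})^2$ in \eqref{eq:main} is the price of excluding such a set.

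\paragraph{Notations}
We write $\iota=\sqrt{-1}$ and $\T=\R/2\pi\mathbb Z$. For $u\in\T$, $|u|\in[0,\pi]$ is the distance to $0$. Graphs are connected, with $n\ge2$ vertices, symmetric weights $a_{ij}\ge0$ and no loops. Put $d_i=\sum_ja_{ij}$, $D=\operatorname{diag}(d_i)$, and
\[
\|v\|_D^2=\sum_id_i|v_i|^2,\qquad\|v\|_*^2=\sum_i|v_i|^2/d_i,\qquad\dist(\theta)=\min_{\alpha\in\T}\|\theta-\alpha\mathbf1\|_D .
\]
The \emph{spectral gap} is the largest $\gamma$ such that
\begin{equation}\label{eq:gap}
\sum_{i<j}a_{ij}|v_i-v_j|^2\ge\gamma\min_{\zeta\in\C}\|v-\zeta\mathbf1\|_D^2\qquad\text{for all }v\in\C^n.
\end{equation}
A \emph{second-order critical point} has zero gradient and a semidefinite Hessian, negative for $\mathcal F_w$ and positive for an energy. A landscape is \emph{benign} if all such points are global optima. To \emph{rotate} $\theta$ is to add a multiple of $\mathbf1$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

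\section{Related Work}

\paragraph{Landscapes with a single frequency}
For $K=1$, \eqref{eq:energy} is the Kuramoto energy. It is known to be benign on very dense graphs \cite{LXB,LZ} and on sufficiently strong expanders \cite{ABKSST}. McRae \cite{McRae} shows that it is enough for the ratio of the largest to the second smallest normalized Laplacian eigenvalue to be below $2$, and that this constant is optimal. His condition forces $\gamma>1/2$. Indeed, circulant graphs of constant gap have stable twisted states \cite{WSG}.

One remedy is to relax each variable to a higher-dimensional sphere or Stiefel manifold \cite{MTG,MB,Ling}. Without noise this works on every connected graph. We keep the variables in the group, as a network of oscillators or rigid bodies must. In that setting a nontrivial fundamental group is a known obstruction \cite{Markdahl}.

\paragraph{Reshaped couplings}
The closest earlier results are those of Sarlette and Sepulchre \cite{SS} and Mallada and Tang \cite{MT}. They obtain almost global synchronization on all connected $n$-vertex graphs by making $f$ concave outside $|u|\le\pi/(n-1)$. Tron, Afsari and Vidal \cite{TAV} use a related reshaping on $\mathrm{SO}(3)$. The idea of a narrow convex well with concave sides is due to these works. By Bernstein's inequality, a trigonometric polynomial in the class of \cite{MT} has degree at least $(n-1)/\pi$. Our bandwidth depends only on the gap, comes with a matching lower bound, and tolerates noise.

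\paragraph{Synchronization in multiple frequency channels}
Besides \cite{GZ}, multi-frequency data have been treated by semidefinite programming \cite{BCLS} and message passing \cite{PWBM}. Under the low-degree conjecture, a bounded or slowly growing number of Gaussian channels does not let efficient estimators pass the spectral threshold \cite{KBK,Li}. Our results identify a different benefit, which a bounded number of channels does provide.

\paragraph{Techniques}
Testing stability on functions of the phases is standard \cite{LXB,ABKSST}, as is summing over a family of vector fields \cite{MTG}. Exponential test functions are the usual route from a spectral gap to concentration \cite{GM}. The first step of our lower bound uses the twisted states of \cite{WSG}. The noise analysis uses the leave-one-out method of \cite{ZB}. For general groups, we borrow from stochastic flows the use of a small power of the distance as a Lyapunov function \cite{BS}.

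\section{Algorithm}

\subsection{Choice of Weights}

Let $\ell=\sum_{m=1}^K1/m$. We use the weights
\begin{equation}\label{eq:weights}
w_k=\frac1{k^2}\bigg[2\Big(1-\frac kK\Big)-\frac1{6\ell}\sum_{m=k+1}^K\frac1m\Big(1-\frac km\Big)\bigg].
\end{equation}
They satisfy $\frac{11}6(1-k/K)\le k^2w_k\le2(1-k/K)$. In terms of $f$,
\begin{equation}\label{eq:fpp}
f''=F_K-Q,\qquad Q=\frac{11}{12}+\frac1{12\ell}\sum_{m=1}^K\frac{F_m}m .
\end{equation}
The kernel $Q$ places a share of order $1/\log K$ of the concavity at each dyadic scale between $1/K$ and $1$.

\subsection{Iteration}

Let $\Lambda=2\max_id_i^{-1}\sum_{j,k}k^2w_k|H^{(k)}_{ij}|$ and fix a step size $0<\tau<1/\Lambda$. Draw $x$ uniformly from $\C_1^n$ and repeat, for all $i$ simultaneously,
\begin{equation}\label{eq:alg}
x_i\leftarrow x_i\exp\bigg(\frac{\iota\tau}{d_i}\sum_{k=1}^Kkw_k\im\big[\bar x_i^k(H^{(k)}x^k)_i\big]\bigg).
\end{equation}
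This is gradient ascent on $\mathcal F_w/2$ in the metric $\|\cdot\|_D$. Like the multi-frequency power method of \cite{GZ}, it uses one matrix--vector product per channel in each round. There is no initialization stage.

\section{Analysis}

We begin with noiseless data. The proofs are in Appendix~\ref{app}. Set
\[
\gamma_K=\frac{(\log\log K)^2}K .
\]
The upper bound rests on an inequality for a single edge.

\begin{lemma}\label{lem:edge}
Let $K$ be sufficiently large and let $w$ be given by \eqref{eq:weights}. There are smooth functions $h:\T\to\C$ and $\psi:\T\to\R$, with $h=0$ on $[-\pi/4,\pi/4]$ and $\psi(0)=0$, such that for all $s,t\in\T$ and $u=s-t$,
\begin{multline}\label{eq:edge}
f''(u)|h(s)-h(t)|^2-f'(u)\big(\psi(s)-\psi(t)\big)\\
\le-\tfrac12|h(s)-h(t)|^2-c|u|^2+C\gamma_K\big(|h(s)|^2+|h(t)|^2\big).
\end{multline}
\end{lemma}

When \eqref{eq:edge} is summed over the edges, the spectral gap absorbs the last term. For complex $v$, let $\nabla^2E[v]$ be the sum of the values of the Hessian form at $\re v$ and $\im v$. We apply $h$ and $\psi$ to vectors entrywise.

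\begin{lemma}\label{lem:global}
There is an absolute constant $C_0$ with the following property. In the setting of Lemma~\ref{lem:edge}, if the graph has gap $\gamma\ge C_0\gamma_K$, then every $\theta\in\T^n$ has a rotation for which
\begin{equation}\label{eq:global}
\nabla^2E(\theta)[h(\theta)]-\langle\nabla E(\theta),\psi(\theta)\rangle\le-c\gamma\|\theta\|_D^2 .
\end{equation}
\end{lemma}

At a second-order critical point the left side of \eqref{eq:global} is nonnegative. This gives the first half of \eqref{eq:main}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $K_0$ such that the following holds. Let $K\ge K_0$, let $w$ be given by \eqref{eq:weights}, and let $\sigma=0$. On every weighted graph of gap at least $C_0\gamma_K$, each second-order critical point of $\mathcal F_w$ equals $z$ up to a common phase.
\end{theorem}

For example, for each fixed $d\ge3$ a random $d$-regular graph has gap above $1/20$ with high probability \cite{Friedman}. One fixed trigonometric polynomial thus gives a benign landscape in all these degrees.

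No other weights do better, apart from the constant.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for all sufficiently large $K$ and every $w\in\R^K$, some simple unweighted graph of gap at least $c_0\gamma_K$ has the following property. For $\sigma=0$, the objective $\mathcal F_w$ has a local maximizer that is not a multiple of $z$.
\end{theorem}

Since weight vectors can be padded with zeros, the two theorems give \eqref{eq:main}.

Informally, the double logarithm arises as follows. Wrap a ring around the circle and join all its vertices to a hub, so as to create a gap $M/K$. The ring can resist the spokes if its edge weights decay away from the hub, by a total factor $e^{-O(\sqrt M)}$. Equilibrium, however, requires the same total tension across every point of the circle. Chords must therefore carry the tension where the ring is weak. Among the roughly $\log K$ dyadic lengths available for the chords, one has only an $O(1/\log K)$ share of the concavity of $f$. Chords of that length do not destabilize the ring as long as $\sqrt M\le c\log\log K$.

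We turn to noisy data.

\begin{assumption}\label{ass}
The graph is deterministic and unweighted, with minimum degree $d$. The vectors $(\Delta^{(k)}_{ij})_{k\le K}$, $i<j$, are independent. Each $\Delta^{(k)}_{ij}$ has mean zero and sub-Gaussian norm at most $1$. The channels on one edge may be arbitrarily dependent.
\end{assumption}

\begin{theorem}\label{thm:noise}
Let $K\ge K_0$ and let $w$ be given by \eqref{eq:weights}. There are $c_K,C_K>0$, depending only on $K$, such that the following holds. Suppose that Assumption~\ref{ass} is satisfied, the gap is at least $C_0\gamma_K$, and
\[
\sigma\le c_K\frac{\sqrt d}{(\log n)^{3/2}} .
\]
Then, with probability at least $1-1/n$, $\mathcal F_w$ has exactly one second-order critical point $\hat x$ up to a common phase. It is the global maximizer, and
\[
\min_\alpha\|\hat x-e^{\iota\alpha}z\|_\infty\le C_K\,\sigma(\log n)^{3/2}/\sqrt d .
\]
\end{theorem}

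In the random corruption model the hypothesis reads $r\ge C_K'(\log n)^{3/2}/\sqrt d$. On the complete graph this is within a logarithmic factor of the spectral threshold $r=1/\sqrt n$ of \cite{Singer}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:upper}, or on the event of Theorem~\ref{thm:noise}, the iteration \eqref{eq:alg} converges to a global maximizer from almost every starting point.
\end{corollary}

\begin{proof}
The function $-\mathcal F_w/2$ is real analytic on a torus, and its Hessian has norm at most $\Lambda$ in the metric $\|\cdot\|_D$. For such a function, gradient descent with step below $1/\Lambda$ converges to a critical point \cite{AMA}. The starting points whose limit has a negative Hessian eigenvalue form a null set \cite{Lee}.
\end{proof}

\section{Extension to General Synchronization}

Let $\G$ be a nontrivial compact connected Lie group, with a bi-invariant Riemannian distance $\varrho$. Given noiseless data $g_{ij}=z_iz_j^{-1}$, consider
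\begin{equation}\label{eq:group}
\min_{g_1,\dots,g_n\in\G}\ \sum_{i<j}a_{ij}\,f(g_i^{-1}g_{ij}g_j),\qquad f(g)=f(g^{-1}).
\end{equation}
Suppose that $f=\sum_k\tr(W_k\rho_k)$ is a finite Peter--Weyl sum. Then the objective equals $\frac12\sum_k\tr(W_kX^{(k)*}H^{(k)}X^{(k)})$, where $X^{(k)}$ stacks the matrices $\rho_k(g_i)$ and $H^{(k)}$ has blocks $a_{ij}\rho_k(g_{ij})$. This is the analogue of \eqref{eq:obj} with matrix weights.

\begin{theorem}\label{thm:group}
There is a finite-dimensional unitary representation $\rho$ of $\G$ with the following property. For all $\epsilon>0$ and $\gamma\in(0,1]$ there is a real function $f$ on $\G$, with $f(g)=f(g^{-1})$, such that:
\begin{enumerate}
\item $f$ is a polynomial of degree at most $C(\G,\epsilon)\,\gamma^{-1-\epsilon}$ in the entries of $\rho$ and their conjugates;
\item on every weighted graph of gap at least $\gamma$, each second-order critical point of \eqref{eq:group} has the form $g_i=z_ig$ with $g\in\G$.
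\end{enumerate}
\end{theorem}

For $\mathrm{SO}(3)$, the objective uses Wigner matrices of degree $O(\gamma^{-1-\epsilon})$. By Theorem~\ref{thm:lower}, the exponent cannot be lowered below $1$ for $\G=\mathrm U(1)$. We prove no lower bound for other groups.

The new difficulty is that, in dimension above one, a potential well is convex in the directions transverse to an edge. We therefore need perturbations that stretch edges more than they turn them. A \emph{variation} is a smooth family of maps $V_t:\G\to\G$ with $V_0=\mathrm{id}$. For a function $\Phi$ on $\G\times\G$, let $V'\Phi$ and $V''\Phi$ be the first and second derivatives of $\Phi(V_tx,V_ty)$ at $t=0$.

\begin{lemma}\label{lem:lyap}
There are a unitary representation $\rho$ and symmetric functions $\Phi_0,\dots,\Phi_r\ge0$ on $\G\times\G$, each affine in the entries of $\rho(x^{-1}y)$ and their conjugates, with $\sum_j\Phi_j\asymp\varrho^2$, such that the following holds. For each $s\in(0,1/2)$ there are $A_j>0$ and a finite positive combination $\mathcal L$ of operators $V''$ with
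\[
\mathcal L\sum_jA_j\Phi_j^s\le-c\varrho^{2s}.
\]
Each variation in $\mathcal L$ preserves the zero set of each $\Phi_j$ and satisfies $|V'\Phi_j|+|V''\Phi_j|\le C\Phi_j$. The constants depend on $\G$ and $s$.
\end{lemma}

The proof treats the flag manifold $\G/T$ and the circles of a maximal torus $T$ separately. Theorem~\ref{thm:group} follows by smoothing the singularity on the diagonal and paying for the error with the spectral gap.

\section{Conclusion}

Properly weighted higher harmonics remove the spurious optima of phase synchronization on expanders. For noiseless data, the number needed in the worst case has order $\gamma^{-1}(\log\log\gamma^{-1})^2$. We have not optimized the constants, and our convergence statement concerns gradient ascent rather than the soft-thresholded iteration of \cite{GZ}. It remains to find the best dependence of the noise tolerance on $\gamma$, and the optimal bandwidth for individual nonabelian groups.

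\appendix
\section{Technical Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:edge}}

Both sides of \eqref{eq:edge} are symmetric in $s$ and $t$, so we may assume $u\in[0,\pi]$. We use the elementary bounds
\[
0\le F_m(u)\le\min\Big(m,\frac{\pi^2}{mu^2}\Big),\qquad F_m(u)\ge\frac{4m}{\pi^2}\quad\text{if }u\le\frac\pi m .
\]

\emph{Estimates on $f$.} Let $S_m(u)=\int_0^u(F_m-1)=\pi-u-\int_u^\pi F_m$. For $m\le K$ we have $S_m(u)\le\min(Ku,\pi-u)$. If $u\le2\pi/K$, then $S_K(u)\ge(2K/\pi^2-1)u\ge Ku/6$. If $u\ge2\pi/K$, then $\int_u^\pi F_K\le\pi(\pi-u)/(Ku)$, so $S_K(u)\ge(\pi-u)/2$. Now $f'=S_K-\frac1{12\ell}\sum_mS_m/m$, and also $f'(u)\le\int_0^uF_K$. Hence
\begin{equation}\label{eq:fp}
\tfrac1{12}\min(Ku,\pi-u)\le f'(u)\le\min(Ku,\pi).
\end{equation}
The terms with $m\le\min(K,\pi/u)$ in \eqref{eq:fpp} give $Q(u)\ge c\min(K,1/u)/\ell$. Therefore
\begin{equation}\label{eq:Q}
uf'(u)\le C\ell\,Q(u)u^2 .
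\end{equation}

\emph{The test functions.} Put $b=\log\log K$. Fix a smooth $\eta:\T\to[0,1]$ that vanishes for $|\theta|\le\pi/4$ and equals $1$ for $|\theta|\ge\pi/3$. Fix a smooth $\chi\ge0$ supported in $|\theta|\ge5\pi/6$ with $\int_\T\chi=2\pi$. Define
\[
h(\theta)=(e^{b\eta(\theta)}-1)e^{\iota\theta},\qquad\psi_0(\theta)=\int_0^\theta(1-\chi).
\]
Write $X=|h(s)-h(t)|^2$ and $Y=|h(s)|^2+|h(t)|^2$. By the mean value theorem and plane geometry, respectively,
\begin{equation}\label{eq:X}
X\le Cb^2u^2(1+Y),\qquad X\ge\big(|h(s)|+|h(t)|\big)^2\sin^2(u/2).
\end{equation}

If $u\le3\pi/4$, then $F_K(u)u^2\le C\min(Ku^2,1/K)\le Cuf'(u)$ by \eqref{eq:fp}. If $u>3\pi/4$, then $\eta=1$ at one of $s,t$, so $Y\ge1$. In both cases \eqref{eq:X} gives
\begin{equation}\label{eq:pos}
F_K(u)X\le C'b^2uf'(u)+C\gamma_KY
\end{equation}
with an absolute constant $C'$. The same two cases show that
\begin{equation}\label{eq:coer}
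uf'(u)+X/4\ge cu^2 .
\end{equation}

If the arc from $t$ to $t+u$ misses the support of $\chi$, then $\psi_0(s)-\psi_0(t)=u$. Otherwise $\psi_0(s)-\psi_0(t)\ge-Cu$, and one endpoint lies within $\pi/2$ of that support. At this endpoint $\eta=1$, so $X\ge ce^{2b}u^2$. By \eqref{eq:Q}, in either case
\[
f'(u)\big(\psi_0(s)-\psi_0(t)\big)\ge uf'(u)-C\ell e^{-2b}Q(u)X .
\]
Take $\psi=(C'b^2+1)\psi_0$. By \eqref{eq:pos}, the left side of \eqref{eq:edge} is at most
\[
-\big(1-Cb^2\ell e^{-2b}\big)Q(u)X-uf'(u)+C\gamma_KY .
\]
Since $b^2\ell e^{-2b}\to0$ and $Q\ge11/12$, the first term is at most $-3X/4$ for large $K$. Now apply \eqref{eq:coer}.\qed

\subsection{Proof of Lemma~\ref{lem:global}}

Let $\mathrm{vol}=\sum_id_i$. We rotate $\theta$ so that $\|\theta\|_D\le C\dist(\theta)$ and the vertices with $|\theta_i|\le\pi/4$ carry at least a quarter of the volume. If $\dist(\theta)^2\le(\pi/4)^2\mathrm{vol}/2$, the rotation attaining $\dist(\theta)$ does this, by Markov's inequality. Otherwise the first requirement holds for every rotation, and the second is met by the pigeonhole principle.

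The vector $h(\theta)$ vanishes on a quarter of the volume. By Cauchy--Schwarz, $\min_\zeta\|h(\theta)-\zeta\mathbf1\|_D^2\ge\|h(\theta)\|_D^2/4$. Sum \eqref{eq:edge} with weights $a_{ij}$ and use \eqref{eq:gap}. The left side of \eqref{eq:global} is then at most
\[
(C\gamma_K-\gamma/8)\|h(\theta)\|_D^2-c\sum_{i<j}a_{ij}|\theta_i-\theta_j|^2 .
\]
The first term is nonpositive if $C_0$ is large. For the second, apply \eqref{eq:gap} to $e^{\iota\theta}$. Replacing the optimal $\zeta$ by a nearest unit complex number loses at most a factor $4$. So the last sum is at least $c\gamma\dist(\theta)^2$, which proves \eqref{eq:global}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

If $f$ has a local minimum at some $u\ne0$, a single edge proves the theorem. Assume that it has none. Then $f$ is nonconstant and $f'\ge0$ on $[0,\pi]$, since $f'(u)<0$ would force a local minimum in $(u,2\pi-u)$.

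Scale $f$ so that $\int_\T|f''|=1$. Bounding Fourier coefficients and using Bernstein's inequality gives
\[
|f'|\le1,\qquad|f''|\le K,\qquad|f'''|\le K^2,\qquad\textstyle\int_\T|f'''|\le K .
\]
Let $\Gamma_N\subset\T$ be the subgroup of order $N$. The last bound implies
\begin{equation}\label{eq:gridsum}
\sum_{x\in\Gamma_N}|f''(x)|\le\frac N{2\pi}+K\le2N\qquad(N\ge K).
\end{equation}

Call $\theta$ a \emph{trap} if it is a nonconstant critical point of $E$ whose Hessian form is positive on all nonconstant vectors. By rotation invariance, a trap is a local minimizer. Put
\[
M=(c_1\log\log K)^2,\qquad\lambda=M/K,
\]
where the absolute constant $c_1$ is fixed in Step~3 and $K$ is large. Write $X\preccurlyeq Y$ if $X\le M^CY$ for an absolute $C$.

Suppose, for a contradiction, that no weighted graph of gap at least $\lambda/6$ has a trap. In Steps 1--5 the vertices form a subgroup of $\T$, and we examine the configuration $\theta_x=x$. Parallel edges are merged and loops are discarded.

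\paragraph{Step 1: circulant graphs.}
Let $V=-V$ be a nonempty finite union of open arcs on which $f''>t>0$. We claim that for some integer $1\le m\le K$,
\begin{equation}\label{eq:soft}
\frac t{|V|}\int_V(1-\cos mu)\,du\le\lambda\min\big(1,m\|f'\|_{L^1}\big).
\end{equation}
For large $N$, join $x$ and $x+u$ in $\Gamma_N$ with weight $\mathbf1_V(u)/\#(V\cap\Gamma_N)+\lambda/N$. This graph has gap at least $\lambda/2$, and the configuration is critical by symmetry. For $1\le m\le N/2$, the Hessian eigenvalue at frequencies $\pm m$ is at least
\[
\frac t{\#(V\cap\Gamma_N)}\sum_{u\in V\cap\Gamma_N}(1-\cos mu)-\frac\lambda{2\pi}\int_\T f''(u)\cos mu\,du .
\]
This is positive for $m>K$, because the integral vanishes and $V$ contains two adjacent grid points. As there is no trap, it is nonpositive for some $m\le K$. Let $N\to\infty$ along a subsequence with constant $m$. Bounding the integral directly, or after integration by parts, gives \eqref{eq:soft}.

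\paragraph{Step 2: the shape of $f$.}
Take $V=\{f''>t\}$. The map $u\mapsto mu$ preserves measure, so the left side of \eqref{eq:soft} is at least $ct|V|^2$. Thus $|\{f''>t\}|\le C\sqrt{\lambda/t}$, and
\begin{equation}\label{eq:layer}
\int_\T\min(f''_+,t)\le C\sqrt{\lambda t}\qquad(t>0).
\end{equation}
Since $\int f''_+=1/2$, we get $\max f''\ge cK/M$. By the bound on $f'''$, we have $f''>cK/M$ on an arc of length $c/(KM)$. Apply \eqref{eq:soft} to the union of this arc and its reflection. The left side is at least $cm^2/(KM^3)$, so
\begin{equation}\label{eq:L1}
\|f'\|_{L^1}\ge cM^{-4}.
\end{equation}

Set $t_0=KM^{-12}$, $\beta=M^{-5}$ and $Z=\{f''\ge2t_0\}$. The set $Z$ is nonempty, and \eqref{eq:layer} gives
\begin{equation}\label{eq:offZ}
\int_{\T\setminus Z}f''_+\le\beta .
\end{equation}
We draw three conclusions.

\emph{(a) $Z$ lies close to a small subgroup.} Apply \eqref{eq:soft} to $V=\{f''>t_0\}$, which has measure at most $1/t_0$. We obtain $m\le K$ with $\int_V(1-\cos mu)\,du\preccurlyeq K^{-3}$. Each $u\in Z$ is the center of an open arc of radius $r_0=M^{-12}/K$ contained in $V$. The integral over this arc is at least $cr_0(|mu|^2+m^2r_0^2)$. Hence $m\preccurlyeq1$, and each $u\in Z$ is within distance $\preccurlyeq1/K$ of a point of $\Gamma_m$. Let $\Gamma_p$ be the subgroup generated by these points. Then $p\preccurlyeq1$.

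\emph{(b) There is a stiff edge length.} We have $\int_Zf''\ge1/4$, whereas $\int_\T\min\big(K,c/(K|pu|^2)\big)\,du\le4\sqrt c$. So some $u_*\in Z$ satisfies
\begin{equation}\label{eq:stiff}
f''(u_*)\,\alpha^2\ge c/K,\qquad\text{where }\alpha=|pu_*| .
\end{equation}
By $f''\le K$ and (a), we have $c/K\le\alpha\preccurlyeq1/K$. Changing the sign of $u_*$ if necessary, we may assume that $pu_*=\alpha$ in $\T$.

\emph{(c) $f'$ has a plateau.} By \eqref{eq:L1}, the set $\{u\in[0,\pi]:f'(u)\ge2\beta\}$ has measure at least $\beta$. By (a), the $K^{-1/4}$-neighborhood of $Z$ has smaller measure. Choose $u_1$ in the first set and outside the second. By \eqref{eq:offZ} and $f'(0)=0$, the set $Z$ meets $[0,u_1]$. Let $u_0$ be its last point there. Using \eqref{eq:offZ} again,
\begin{equation}\label{eq:plateau}
f'\ge\beta\quad\text{on }[u_0,u_0+K^{-1/4}].
\end{equation}

\paragraph{Step 3: a ring with a hub.}
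Choose a multiple $N$ of $p$ with $M^{20}pK\le N\le2M^{20}pK$, and put $\Gamma=\Gamma_N$. Round $u_*$ to $\Gamma$. This changes $f''(u_*)$ and $\alpha$ by at most a factor $2$, so \eqref{eq:stiff} and the bounds on $\alpha$ persist.

Let $U=\{u\in\Gamma:f''(u)>t_0\}$. By \eqref{eq:gridsum}, $\#U\preccurlyeq1$. Let $|y|_U$ be the distance from $0$ to $y$ in the Cayley graph of $(\Gamma,U)$. The set $U$ contains two adjacent grid points next to each point of $Z$. So one grid step has length at most $2$, and by (a) each element of $\Gamma_p$ has length $\preccurlyeq1$. Therefore
\begin{equation}\label{eq:word}
|y|_U\preccurlyeq1+K|py|\qquad(y\in\Gamma).
\end{equation}
For $v\in\R^\Gamma$, let $\B(v)$ be the sum of $(v_x-v_y)^2$ over the edges of this Cayley graph. Cauchy--Schwarz along a shortest path gives
\begin{equation}\label{eq:paths}
(v_x-v_y)^2\le|x-y|_U\,\B(v),\qquad\sum_x(v_{x+y}-v_x)^2\le2|y|_U^2\,\B(v).
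\end{equation}

Let $C_1,C_2$ be large absolute constants, to be chosen in Step~4. Put $c_1=1/(24C_1)$ and
\[
R=C_1\sqrt M,\qquad\varepsilon=e^{-6R}/\#U .
\]
Choose $\kappa\in[\varepsilon M^{-C_2},2\varepsilon M^{-C_2}]$ such that $\pi/\kappa$ is an integer. Since $e^{6R}=(\log K)^{1/4}$,
\begin{equation}\label{eq:small}
1/\varepsilon,\ 1/\kappa\preccurlyeq(\log K)^{1/4}.
\end{equation}
In particular $\alpha R/\kappa\to0$.

Partition $[0,\pi]$ into consecutive intervals $I_1,I_2,\dots$ of length $\kappa$. Define $q:[0,\pi]\to[0,\infty)$ by
\[
q=\frac1{\kappa N}\sum_{x\in\Gamma:\ |px|\in I_{k+1}}|f''(x)|\quad\text{on }I_k,
\]
with $q=0$ on the last interval. By \eqref{eq:gridsum}, $\int q\le2$ and $q\le2/\kappa$. For $x\in\Gamma$ put
\[
\phi_x=\exp\Big(-R\int_0^{|px|}(1+q)\Big).
\]
Then $\phi$ is even, $e^{-6R}\le\phi_x\le1$, and
\begin{equation}\label{eq:slow}
|\log\phi_{x+u_*}-\log\phi_x|\le3R\alpha/\kappa\le\log2 .
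\end{equation}
We place three families of edges on $\Gamma$:
\begin{itemize}
\item the \emph{background}: the edges of the Cayley graph of $U$, with weight $\varepsilon$;
\item the \emph{ring}: the edges $\{x,x+u_*\}$, with weight $\phi_x$;
\item the \emph{spokes}: the edges $\{0,x\}$, with weight $\lambda\phi_x$.
\end{itemize}

\paragraph{Step 4: stability.}
Normalize $v$ by $v_0=0$. The background contributes at least $\varepsilon t_0\B(v)$ to the Hessian form. The ring contributes $f''(u_*)\mathcal R(v)$, where $\mathcal R(v)=\sum_x\phi_x(v_{x+u_*}-v_x)^2$. We claim that the spokes satisfy
\begin{equation}\label{eq:hardy}
\lambda\sum_x|f''(x)|\phi_xv_x^2\le f''(u_*)\mathcal R(v)+\tfrac13\varepsilon t_0\B(v).
\end{equation}
We estimate the sum over $\Gamma^+=\{x:px\in[0,\pi]\}$. The sum over $-\Gamma^+$ is handled in the same way, using \eqref{eq:slow}.

Let $\Gamma'=\{x\in\Gamma^+:|px|\ge\alpha\}$. For $x\in\Gamma'$, let $\bar q_x$ be the mean of $q$ on $J_x=[|px|-\alpha,|px|]$. For each $k$, at least $c\kappa N$ points $y\in\Gamma'$ have $J_y\subset I_k$. For such $y$ and any $x\in\Gamma^+$ with $|px|\in I_{k+1}$, we have $\phi_x\le\phi_y$. So \eqref{eq:word} and \eqref{eq:paths} give
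\[
\phi_xv_x^2\le2\phi_yv_y^2+M^C\kappa K\B(v).
\]
If $|px|\in I_1$, they give $v_x^2\le M^C\kappa K\B(v)$. Average over $y$, multiply by $|f''(x)|$ and sum over $x$:
\begin{equation}\label{eq:smear}
\sum_{\Gamma^+}|f''(x)|\phi_xv_x^2\le C\sum_{\Gamma'}\bar q_x\phi_xv_x^2+M^C\kappa K^2\B(v).
\end{equation}

The map $x\mapsto x^-=x-u_*$ injects $\Gamma'$ into $\Gamma^+$. There are $\preccurlyeq1$ points with $|px|<\alpha$, and each has $v_x^2\preccurlyeq\B(v)$. Hence
\[
\sum_{\Gamma'}\phi_{x^-}v_{x^-}^2\le\sum_{\Gamma'}\phi_xv_x^2+M^C\B(v).
\]
Also $\phi_{x^-}-\phi_x\ge R\alpha(1+\bar q_x)\phi_x$, $\phi_{x^-}\le2\phi_x$, and $v_x^2-v_{x^-}^2\le2|v_x||v_x-v_{x^-}|$. It follows that
\begin{align*}
R\alpha\sum_{\Gamma'}(1+\bar q_x)\phi_xv_x^2
&\le\sum_{\Gamma'}\phi_{x^-}(v_x^2-v_{x^-}^2)+M^C\B(v)\\
&\le R\alpha\sum_{\Gamma'}\phi_xv_x^2+\frac4{R\alpha}\sum_{\Gamma'}\phi_x(v_x-v_{x^-})^2+M^C\B(v).
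\end{align*}
Cancel the common term and substitute in \eqref{eq:smear}. The left side of \eqref{eq:hardy} is at most
\[
\frac{C\lambda}{R^2\alpha^2}\mathcal R(v)+M^C\kappa K\B(v)=\frac C{C_1^2K\alpha^2}\mathcal R(v)+M^C\kappa K\B(v),
\]
where $C$ does not depend on $C_1$ or $C_2$. By \eqref{eq:stiff}, large choices of $C_1$ and $C_2$ give \eqref{eq:hardy}.

\paragraph{Step 5: equilibrium.}
Let $G_x=\partial E/\partial\theta_x$ for the graph built so far. Then $\sum_xG_x=0$. The background contributes nothing to $G_x$, and by symmetry the spokes contribute nothing at $0$. Elsewhere a spoke contributes at most $\lambda$ in absolute value. The ring contributes $(\phi_{x-u_*}-\phi_x)f'(u_*)$. By \eqref{eq:slow},
\[
\bar G:=\max_x|G_x|\preccurlyeq\frac1{\kappa K}.
\]
We cancel this gradient with a fourth family of edges, the \emph{chords}.

The arcs $[u_0+s,u_0+2s)$, for dyadic $s\in[K^{-1/2},K^{-1/4}/2]$, are disjoint. By \eqref{eq:gridsum}, on one of them the sum of $|f''|$ over the grid points is at most $CN/\log K$. By Markov's inequality, \eqref{eq:plateau} and \eqref{eq:word}, a set $\Pi$ containing at least nine tenths of the grid points of this arc satisfies
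\begin{equation}\label{eq:Pi}
|f''(u)|\le\frac C{s\log K},\qquad f'(u)\ge\beta,\qquad|u|_U\preccurlyeq Ks\qquad(u\in\Pi).
\end{equation}
By the pigeonhole principle, $\Pi+\Pi$ contains all grid points of an arc of length $s/2$. So each $y\in\Gamma$ is a sum of at most $C/s$ elements of $\Pi$. Fix one such ordered sum for each $y$. Let $\omega_u$ be the number of occurrences of $u$ in it, averaged over $y$. Then $\sum_u\omega_u\le C/s$.

For all $x$ and $y$, send flow $(\bar G+G_x)/N\ge0$ from $x$ to $x+y$ along the steps chosen for $y$. The net outflow at $x$ is $G_x$. The total flow $j(x,u)$ from $x$ to $x+u$ is at most $2\bar G\omega_u$. Add the edge $\{x,x+u\}$ with weight $j(x,u)/f'(u)$. It changes the gradient by $-j(x,u)$ at $x$ and by $+j(x,u)$ at $x+u$. The configuration is now critical.

By \eqref{eq:paths} and \eqref{eq:Pi}, the chords change the Hessian form by at most
\[
\sum_{u\in\Pi}\frac{2\bar G\omega_u}\beta\cdot\frac C{s\log K}\cdot2|u|_U^2\,\B(v)\preccurlyeq\frac K{\kappa\log K}\B(v).
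\]
By \eqref{eq:small}, this is at most $\varepsilon t_0\B(v)/3$ for large $K$. Together with \eqref{eq:hardy}, the full Hessian form is at least $\varepsilon t_0\B(v)/3$. The configuration is therefore a trap.

The chords add $\preccurlyeq1/(\kappa Ks)\le K^{-1/2+o(1)}$ to each degree, which is less than $e^{-6R}$. So $d_x\le6\phi_x$ for $x\ne0$, and the spokes alone give
\[
\sum_{\{x,y\}}a_{xy}|v_x-v_y|^2\ge\frac\lambda6\|v-v_0\mathbf1\|_D^2 .
\]
The gap is at least $\lambda/6$, a contradiction. Hence some weighted graph of gap at least $\lambda/6$ has a trap.

\paragraph{Step 6: removing the weights.}
By the implicit function theorem, applied modulo rotations, a trap survives small changes of the weights. After rational approximation and scaling, we may assume that the weights are integers and the gap is at least $\lambda/7$.

Let $L$ be a large integer. Replace each vertex by a cluster, all clusters having the same large even size. Replace each edge by a simple $La_{ij}$-regular bipartite graph with second singular value $O(\sqrt{La_{ij}})$. Double covers of random regular graphs have this property \cite{Friedman}. Give all vertices of cluster $i$ the phase $\theta_i$. This configuration is critical.

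The Hessian and the normalized Laplacian both preserve the space of vectors that are constant on clusters, and its orthogonal complement. On the first space they agree with the original operators, the Hessian up to the factor $L$. On the second, as $L\to\infty$, the normalized Laplacian is $I+o(1)$. There the Hessian divided by $L$ is within $o(1)$ of the diagonal part of the original Hessian, whose entries are positive. We obtain a trap on a simple graph of gap at least $\lambda/7$.\qed

\subsection{Proof of Theorem~\ref{thm:noise}}

In this subsection constants may depend on $K$. Conjugating the $k$th channel by $\operatorname{diag}(z^k)$, we may assume that $z=\mathbf1$. Put $W^{(k)}=\sigma A\circ\Delta^{(k)}$ and $y=e^{\iota\theta}$. We minimize
\[
\E=E+\mathcal N,\qquad\mathcal N(\theta)=-\tfrac12\sum_kw_k(y^k)^*W^{(k)}y^k .
\]
Call $\theta$ \emph{$\varepsilon$-regular} for $W$ if $|\theta_i|\le\varepsilon$ and $|(W^{(k)}y^k)_i|\le\varepsilon d_i$ for all $i,k$. We first prove a deterministic error bound.

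\begin{lemma}\label{lem:error}
Let the gap be at least $C_0\gamma_K$. There is $\varepsilon_0>0$, depending only on $K$, such that the following holds. Let $W^{(k)}$ be any Hermitian matrices with $\|D^{-1/2}W^{(k)}D^{-1/2}\|_{\mathrm{op}}\le\varepsilon_0$, and let $\theta^\circ$ be $\varepsilon_0$-regular for $W$. Then each second-order critical point $\theta$ of $\E$ satisfies $\dist(\theta-\theta^\circ)\le C\|\nabla\E(\theta^\circ)\|_*$.
\end{lemma}

\begin{proof}
Conjugating $A+W^{(k)}$ by $\operatorname{diag}(e^{\iota k\theta^\circ})$ changes each entry of $A$ by at most $2K\varepsilon_0a_{ij}$. Absorb this change into $W^{(k)}$. We may thus assume that $\theta^\circ=0$, with both hypotheses holding at level $\varepsilon=(2K+1)\varepsilon_0$.

Rotate $\theta$ as in Lemma~\ref{lem:global}. The vectors $h(\theta)$, $\psi(\theta)$ and $y^k-\mathbf1$ have bounded entries and $D$-norm at most $C\|\theta\|_D$. For real $v$,
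\begin{align*}
\nabla\mathcal N(\theta)_i&=-\sum_kkw_k\im\big[\bar y_i^k(W^{(k)}y^k)_i\big],\\
\nabla^2\mathcal N(\theta)[v]&=\sum_kk^2w_k\Big(\sum_iv_i^2\re\big[\bar y_i^k(W^{(k)}y^k)_i\big]-(v\circ y^k)^*W^{(k)}(v\circ y^k)\Big).
\end{align*}
Write $W^{(k)}y^k=W^{(k)}\mathbf1+W^{(k)}(y^k-\mathbf1)$. Bound the terms containing $W^{(k)}\mathbf1$ by regularity, and the others by the operator norm. This gives
\[
\|\nabla\mathcal N(\theta)-\nabla\mathcal N(0)\|_*\le C\varepsilon\|\theta\|_D,\qquad\big|\nabla^2\mathcal N(\theta)[h(\theta)]\big|\le C\varepsilon\|\theta\|_D^2 .
\]
Since $\nabla\mathcal N(0)=\nabla\E(0)$, \eqref{eq:global} yields
\[
0\le\nabla^2\E(\theta)[h(\theta)]-\langle\nabla\E(\theta),\psi(\theta)\rangle\le(C\varepsilon-c)\|\theta\|_D^2+C\|\theta\|_D\|\nabla\E(0)\|_* .
\]
The lemma follows for small $\varepsilon_0$.
\end{proof}

Decrease $\varepsilon_0$ so that $f''(0)/2\le f'(u)/u\le f''(0)$ for $|u|\le\varepsilon_0$. By Lemma~\ref{lem:error}, uniqueness follows once we find one $\varepsilon_0$-regular critical point. We obtain it by switching on the noise gradually.

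For $t\in\{0,1/n,\dots,1\}$, let $\theta^t$ minimize the energy $\E_t$ with noise $tW$. Let $\theta^{t,m}$ minimize the energy $\E_{t,m}$ in which row and column $m$ of each $tW^{(k)}$ are set to zero. We choose $\theta^{t,m}$ as a measurable function of the remaining entries.

Put $\delta=C_3\sigma\sqrt{\log n/d}$ with $C_3$ large. With probability at least $1-1/n$, for all $k,i,j,m,t$,
\begin{equation}\label{eq:event}
\|D^{-1/2}W^{(k)}D^{-1/2}\|_{\mathrm{op}}\le\delta,\qquad|W^{(k)}_{ij}|\le\delta d,\qquad\big|(W^{(k)}e^{\iota k\theta^{t,m}})_m\big|\le\delta d_m .
\end{equation}
The last two bounds follow from scalar sub-Gaussian tails and a union bound, because $\theta^{t,m}$ is independent of row $m$. For the first, treat real and imaginary parts separately with the matrix series inequality \cite{Tropp}. It states that
\[
\mathbb P\Big(\Big\|\sum_e\xi_eB_e\Big\|_{\mathrm{op}}\ge x\Big)\le2n\exp\Big(-cx^2\Big/\Big\|\sum_eB_e^2\Big\|_{\mathrm{op}}\Big)
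\]
for fixed Hermitian $B_e$ and independent centered real $\xi_e$ of sub-Gaussian norm at most $1$. In our case $\|\sum_eB_e^2\|_{\mathrm{op}}\le\sigma^2/d$.

Assume \eqref{eq:event}. Its first bound also gives $\sum_j|W^{(k)}_{mj}|^2/d_j\le\delta^2d_m$. By the choice of $c_K$, the quantity $\delta\log n$ is as small as we need.

\emph{Claim: if $\theta^t$ is $\varepsilon_0/2$-regular for $W$, then a rotation of it is $C\delta\log n$-regular for $W$.}

By the entry bound in \eqref{eq:event}, $\theta^t$ is $\varepsilon_0$-regular for the noise of $\E_{t,m}$. Since $\nabla\E_t(\theta^t)=0$, coordinate $m$ of $\nabla\E_{t,m}(\theta^t)$ is $O(d_m)$, and each coordinate $j\ne m$ is $O(\sum_k|W^{(k)}_{mj}|)$. So $\|\nabla\E_{t,m}(\theta^t)\|_*\le C\sqrt{d_m}$, and Lemma~\ref{lem:error} gives $\dist(\theta^{t,m}-\theta^t)\le C\sqrt{d_m}$. By \eqref{eq:event} and Cauchy--Schwarz,
\[
\big|(W^{(k)}e^{\iota k\theta^t})_m\big|\le\delta d_m+\delta\sqrt{d_m}\cdot C\sqrt{d_m}\le C\delta d_m .
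\]
The first-order condition now gives $|\sum_ja_{ij}f'(\theta^t_i-\theta^t_j)|\le C\delta d_i$.

Regard $\theta^t$ as a small real vector. Put $\tilde a_{ij}=a_{ij}f'(\theta_i^t-\theta_j^t)/(\theta_i^t-\theta_j^t)$, reading the quotient as $f''(0)$ at zero. These weights are comparable to $a_{ij}$. Their lazy random walk $P$ therefore has gap at least $c$ and stationary probabilities at least $c/n^2$. The vector $\xi=(I-P)\theta^t$ has stationary mean zero and $\|\xi\|_\infty\le C\delta$. Hence $\|P^j\xi\|_\infty\le C\delta\min(1,ne^{-cj})$. Up to a constant vector, $\theta^t=\sum_{j\ge0}P^j\xi$, and this sum has sup norm at most $C\delta\log n$. The claim follows.

The point $\theta^0=0$ is $\delta$-regular, by \eqref{eq:event} at $t=0$. Suppose that $\theta^t$ is $C\delta\log n$-regular, and let $t'=t+1/n$. Then $\|\nabla\E_{t'}(\theta^t)\|_*\le C\delta\sqrt{\mathrm{vol}}/n\le C\delta$. By Lemma~\ref{lem:error}, $\|\theta^{t'}-\theta^t\|_D\le C\delta$ after a rotation. Since all $d_i\ge1$, $\theta^{t'}$ is $\varepsilon_0/2$-regular, and the claim applies to it.

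By induction, $\theta^1$ is a $C\delta\log n$-regular critical point of $\E$. This gives both uniqueness and the error bound.\qed

\subsection{Proof of Lemma~\ref{lem:lyap}}

Give the Lie algebra $\mathfrak g$ an invariant inner product that equals minus the Killing form on $[\mathfrak g,\mathfrak g]$. Let $T$ be a maximal torus, with Lie algebra $\mathfrak t$ of dimension $r$.

\paragraph{The flag manifold.}
Fix a regular $H_0\in\mathfrak t\cap[\mathfrak g,\mathfrak g]$, so that its centralizer is $T$. Put $a_x=\Ad_xH_0$ and
\[
\Phi_0(x,y)=|a_x-a_y|^2\asymp\varrho(x^{-1}y,T)^2 .
\]
If $\G$ is a torus, then $\Phi_0=0$ and this part is vacuous. Write the skew operator $B_x=\ad a_x$ in polar form $J_x|B_x|$, with $J_x=0$ on its kernel $\Ad_x\mathfrak t$. For $\xi$ in an orthonormal basis of $\mathfrak g$, consider the variation $V_tx=\exp(tJ_x\xi)x$. Let $\mathcal L_0$ be the sum of the operators $V''$.

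Along this variation, $a_x'=|B_x|\xi$ and $a_x''=\ad(J_x\xi)^2a_x$. Since $\Ad_x\mathfrak t$ commutes with $a_x$, the sum of the $a_x''$ is the Casimir operator applied to $a_x$, which is $-a_x$. Let $B_x^\pm$ be the positive and negative parts of the Hermitian operator $\iota B_x$ on $\mathfrak g_\C$. Using $|a_x-a_y|=\|B_x-B_y\|_{\mathrm F}$, we find
\[
\mathcal L_0\Phi_0=2\big\||B_x|-|B_y|\big\|_{\mathrm F}^2-2\|B_x-B_y\|_{\mathrm F}^2=-8\tr(B_x^+B_y^-+B_x^-B_y^+)\le0 .
\]

Equality forces $x^{-1}y\in T$. Indeed, the range of $B_x^+$ is $\Ad_x\mathfrak n$, where $\mathfrak n$ is the sum of the positive root spaces. Equality puts it inside the kernel of $B_y^-$, which is $\Ad_y(\mathfrak t_\C\oplus\mathfrak n)$. Its elements are $\ad$-nilpotent and lie in $[\mathfrak g,\mathfrak g]_\C$, so $\Ad_x\mathfrak n=\Ad_y\mathfrak n$. Then $x^{-1}y$ normalizes $T$ and preserves the positive roots, so it lies in $T$.

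Next, since $|B_x|a_x=0$,
\[
\sum_\xi(V'\Phi_0)^2=4\big|\,|B_x|a_y+|B_y|a_x\big|^2 .
\]
The inner product of the vector on the right with $a_x$ is $\langle a_x-a_y,|B_y|(a_x-a_y)\rangle$. When $\Phi_0$ is small, $a_x-a_y$ is nearly tangent to the adjoint orbit at $a_y$, and $|B_y|$ is positive definite on that tangent space. So $\sum_\xi(V'\Phi_0)^2\ge c\Phi_0^2$ for small $\Phi_0$. Using this near the zero set of $\Phi_0$, and compactness away from it,
\begin{equation}\label{eq:base}
\mathcal L_0\Phi_0^s=s\Phi_0^{s-1}\mathcal L_0\Phi_0-s(1-s)\Phi_0^{s-2}\sum_\xi(V'\Phi_0)^2\le-c\Phi_0^s .
\end{equation}

\paragraph{The torus.}
Let $\mu_1,\dots,\mu_r$ be a basis of the character group of $T$. Choose $H_j\in\mathfrak t$ with $\mu_i(\exp tH_j)=e^{\iota t\delta_{ij}}$. Let $v_j$ be a unit vector of weight $\mu_j$ in a unitary representation $\pi_j$ of $\G$, and let $\rho=\Ad\oplus\bigoplus_j\pi_j$. Put
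\[
\zeta_j=\langle\pi_j(x)v_j,\pi_j(y)v_j\rangle,\qquad\varphi_j=1-\re\zeta_j,\qquad\Phi_j=\Phi_0+\varphi_j .
\]
Then $\Phi_j\asymp\varrho(x^{-1}y,\ker\mu_j)^2$, $\sum_{j\ge1}\Phi_j\asymp\varrho^2$, and $1-|\zeta_j|^2\le C\Phi_0$.

For $e$ in a real orthonormal basis of the space of $\pi_j$, consider the variation
\[
V_tx=x\exp\big(t\re\langle e,\pi_j(x)v_j\rangle H_j\big).
\]
Let $\mathcal L_j$ be the sum of the operators $V''$. These variations fix $\Phi_i$ for all $i\ne j$. They rotate $\zeta_j$ at constant angular speeds whose squares sum to $2\varphi_j$. Hence
\[
\mathcal L_j\Phi_j^s=2s\varphi_j\Phi_j^{s-2}\big[\Phi_j\re\zeta_j-(1-s)(\im\zeta_j)^2\big].
\]
Since $(\im\zeta_j)^2\ge2\varphi_j-\varphi_j^2-C\Phi_0$, the bracket is at most $-(1-2s)\varphi_j+C\Phi_0$. As $s<1/2$ and $\varphi_j^2\ge\Phi_j^2-2\Phi_j\Phi_0$, we obtain
\begin{equation}\label{eq:fiber}
\mathcal L_j\Phi_j^s\le-c\Phi_j^s+C\Phi_0^s .
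\end{equation}

\paragraph{Combination.}
Every variation above preserves each of the relations $x^{-1}y\in T$ and $x^{-1}y\in\ker\mu_j$. So $\Phi_j(V_tx,V_ty)$ vanishes to second order on the zero set of $\Phi_j$, for every $t$ and every $j\ge0$. It follows that $|V'\Phi_j|+|V''\Phi_j|\le C\Phi_j$, and that $V''\Phi_j^s=0$ on the zero set. In particular $\mathcal L_0\Phi_j^s\le C\Phi_j^s$.

Take $\mathcal L=\mathcal L_0+b\sum_{j\ge1}\mathcal L_j$, and $A_j=1$ for $j\ge1$. By \eqref{eq:base} and \eqref{eq:fiber},
\[
\mathcal L\sum_jA_j\Phi_j^s\le(Cb-cA_0)\Phi_0^s+(C-cb)\sum_{j\ge1}\Phi_j^s .
\]
Choose $b$ large, and then $A_0$ large.\qed

\subsection{Proof of Theorem~\ref{thm:group}}

Fix $s<1/2$ with $1/(2s)<1+\epsilon$. Constants may now depend on $\G$ and $s$. With $x_i=z_i^{-1}g_i$, the objective is $\sum_{i<j}a_{ij}f(x_i^{-1}x_j)$. We regard $f$ as the two-point function $f(x^{-1}y)$.

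\paragraph{Smoothing.}
For $\varepsilon,\eta\in(0,1]$, put
\[
\Psi_j=\Phi_j+\varepsilon\sum_i\Phi_i,\qquad f_\eta=\sum_jA_j(\Psi_j+\eta^2)^s,\qquad S=\varrho^2(\varrho^2+\eta^2)^{s-1}.
\]
Suppose that $P\ge0$ and $R>0$ have first and second derivatives along a variation bounded by $CP$ and $CR$, and that the variation preserves the zero set of $P$. Then
\[
|V''(P+R)^s-V''P^s|\le CR^s .
\]
Indeed, both terms are $O(R^s)$ if $R\ge P$, and their difference is $O(P^{s-1}R)$ if $R<P$.

Apply this with $P=\Phi_j$ and $R=\varepsilon\sum_i\Phi_i+\eta^2$, and fix $\varepsilon$ small. Lemma~\ref{lem:lyap} gives $\mathcal Lf_\eta\le-c\varrho^{2s}+C\eta^{2s}$. Now $\Psi_j\asymp\varrho^2$, so the chain rule also gives $|\mathcal Lf_\eta|\le CS$. Together, uniformly in $\eta$,
\begin{equation}\label{eq:smooth}
\mathcal Lf_\eta\le-cS+CS\,\mathbf1\{\varrho\le C\eta\}.
\end{equation}

\paragraph{Removing the error near the identity.}
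For each $\delta>0$ there are a ball $O$ about the identity and a smooth vector field $Y$, acting on both arguments, such that for all $j$
\begin{equation}\label{eq:Y}
Y\Psi_j\le\delta\Psi_j\ \text{ on }\G\times\G,\qquad Y\Psi_j\le-\Psi_j\ \text{ on }O\times O .
\end{equation}
To see this, work in a fixed small ball of exponential coordinates. There $\Psi_j(x,y)=q_{x,y}(x-y,x-y)$ for a smooth family of positive definite forms $q_{x,y}$. Let $Y(x)=-\chi(|x|)x$, where $0\le\chi\le1$, $\chi=1$ near $0$, $\chi(t)=0$ for $t\ge\delta'$, and $|t\chi'(t)|\le\delta'$. Such a $\chi$ exists because $\int_0dt/t$ diverges. Let $O$ be a ball on which $\chi=1$.

Integrating the derivative of $Y$ along a segment gives $Y(x)-Y(y)=-\bar\chi\,(x-y)+O(\delta'|x-y|)$. Here $\bar\chi\in[0,1]$, and $\bar\chi=1$ on $O\times O$. So $Y\Psi_j=(-2\bar\chi+O(\delta'))\Psi_j$ in the chart. If one argument lies outside the chart, then either $Y$ vanishes at both arguments, or $\Psi_j\ge c$ and $Y\Psi_j=O(\delta')$. Taking $\delta'$ small proves \eqref{eq:Y}.

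By \eqref{eq:Y}, $Yf_\eta\le C\delta S$ everywhere, and $Yf_\eta\le-cS$ on $O\times O$. Choose $b$ large, and then $\delta$ small. Since $S\ge c\varrho^2$, and $S\le C\eta^{2s}$ when $\varrho\le C\eta$, \eqref{eq:smooth} yields
\begin{equation}\label{eq:final}
(\mathcal L+bY)f_\eta\le-c\varrho^2+C\eta^{2s}\big(\mathbf1\{x\notin O\}+\mathbf1\{y\notin O\}\big).
\end{equation}

\paragraph{Limiting the bandwidth.}
The function $(t+\eta^2)^s$ is analytic and bounded in the Bernstein ellipse of parameter $1+c\eta$ around $[0,\max_j\|\Psi_j\|_\infty]$. Its Chebyshev coefficients are therefore $O((1+c\eta)^{-k})$. Truncation at degree $C\eta^{-1}\log(2/\eta)$ gives a polynomial $p$ whose $C^2$ error is below any prescribed constant. Put $f=\sum_jA_j\,p(\Psi_j)$. Since $V'\Psi_j$, $V''\Psi_j$ and $Y\Psi_j$ are all $O(\varrho^2)$, \eqref{eq:final} holds for $f$ with $c$ halved.

\paragraph{Summing over the edges.}
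Let $(x_i)$ be a second-order critical point, and put $\mathcal D=\sum_{i<j}a_{ij}\varrho(x_i,x_j)^2$. Apply \eqref{eq:gap} to a smooth embedding of $\G$ in Euclidean space, and project the mean to a nearest point $x_0\in\G$. This gives $\sum_id_i\varrho(x_i,x_0)^2\le C\mathcal D/\gamma$. By left invariance we may assume that $x_0$ is the identity. Then $\sum_{x_i\notin O}d_i\le C\mathcal D/\gamma$.

At a second-order critical point, the first derivative of the objective along any curve vanishes and the second is nonnegative. Hence
\[
0\le\sum_{i<j}a_{ij}\,(\mathcal L+bY)f(x_i,x_j)\le\big(C\eta^{2s}/\gamma-c\big)\mathcal D .
\]
Take $\eta=(c'\gamma)^{1/(2s)}$ with $c'$ small. Then $\mathcal D=0$, so all the $x_i$ coincide. The degree of $f$ is $O(\gamma^{-1/(2s)}\log(2/\gamma))=O(\gamma^{-1-\epsilon})$.\qed

\begin{thebibliography}{99}\small
\bibitem{ABKSST} P.~Abdalla, A.~S.~Bandeira, M.~Kassabov, V.~Souza, S.~H.~Strogatz, and A.~Townsend. Expander graphs are globally synchronizing. arXiv:2210.12788.
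\bibitem{AMA} P.-A.~Absil, R.~Mahony, and B.~Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.
\bibitem{BCLS} A.~S.~Bandeira, Y.~Chen, R.~R.~Lederman, and A.~Singer. Non-unique games over compact groups and orientation estimation in cryo-EM. \emph{Inverse Problems}, 36, 2020.
\bibitem{BS} P.~H.~Baxendale and D.~W.~Stroock. Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields}, 80, 1988.
\bibitem{Boumal} N.~Boumal. Nonconvex phase synchronization. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{Friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195, 2008.
\bibitem{GZ} T.~Gao and Z.~Zhao. Multi-frequency phase synchronization. \emph{ICML}, 2019. arXiv:1901.08235.
\bibitem{GM} M.~Gromov and V.~D.~Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.}, 105, 1983.
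\bibitem{KBK} A.~Kireeva, A.~S.~Bandeira, and D.~Kunisky. Computational lower bounds for multi-frequency group synchronization. arXiv:2406.03424.
\bibitem{Lee} J.~D.~Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I.~Jordan, and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176, 2019.
\bibitem{LZ} S.~Lepsveridze and S.~Zhang. Graphs with connectivity $3/4-\varepsilon$ are globally synchronizing. arXiv:2608.20010.
\bibitem{Li} Z.~Li. Improved computational lower bound of estimation for multi-frequency group synchronization. arXiv:2601.20522.
\bibitem{Ling} S.~Ling. Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292.
\bibitem{LXB} S.~Ling, R.~Xu, and A.~S.~Bandeira. On the landscape of synchronization networks: a perspective from nonconvex optimization. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem{MT} E.~Mallada and A.~Tang. Synchronization of weakly coupled oscillators: coupling, delay and topology. arXiv:1303.7248.
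\bibitem{Markdahl} J.~Markdahl. Synchronization on Riemannian manifolds: multiply connected implies multistable. arXiv:1906.07452.
\bibitem{MTG} J.~Markdahl, J.~Thunberg, and J.~Gon\c{c}alves. Almost global consensus on the $n$-sphere. arXiv:1609.04885.
\bibitem{McRae} A.~D.~McRae. Benign landscapes for synchronization on spheres via normalized Laplacian matrices. arXiv:2503.18801.
\bibitem{MB} A.~D.~McRae and N.~Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941.
\bibitem{PWBM} A.~Perry, A.~S.~Wein, A.~S.~Bandeira, and A.~Moitra. Message-passing algorithms for synchronization problems over compact groups. \emph{Comm. Pure Appl. Math.}, 71, 2018.
\bibitem{SS} A.~Sarlette and R.~Sepulchre. Synchronization on the circle. arXiv:0901.2408.
\bibitem{Singer} A.~Singer. Angular synchronization by eigenvectors and semidefinite programming. \emph{Appl. Comput. Harmon. Anal.}, 30, 2011.
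\bibitem{TAV} R.~Tron, B.~Afsari, and R.~Vidal. Intrinsic consensus on $\mathrm{SO}(3)$ with almost-global convergence. \emph{IEEE Conference on Decision and Control}, 2012.
\bibitem{Tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{WSG} D.~A.~Wiley, S.~H.~Strogatz, and M.~Girvan. The size of the sync basin. \emph{Chaos}, 16, 2006.
\bibitem{ZB} Y.~Zhong and N.~Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM J. Optim.}, 28, 2018.
\end{thebibliography}

\end{document}
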